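\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathbb{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\WW}{\mathcal W}
\newcommand{\vep}{\varepsilon}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\Var}{\operatorname{Var}}

\title[Sobolev inequalities and general $\Phi$-entropies]{Sobolev inequalities and exponential convergence in a general $\Phi$-entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng and Wu proved that, for a Markov diffusion semigroup, the centered Sobolev inequality $(S_p)$ is equivalent to exponential convergence in one particular $\Phi$-entropy. We treat every $C^2$ function $\Phi$ with $\Phi''>0$ on an open interval. Convergence is understood with prefactor one and for initial data of arbitrary mean. We determine the optimal rate within a factor $384$ by a measure-capacity inequality, and we attach to $\Phi$ an explicit exponent $p(\Phi)\in[1,\infty]$. Exponential convergence implies $(S_r)$, with the same constant, for each finite $r\in[1,p(\Phi)]$. Unless it fails for every diffusion, it follows from $(S_r)$ for any $r>p(\Phi)$. In particular it never lies strictly between the Poincar\'e and the log-Sobolev inequality. We find all $\Phi$ for which it is equivalent to $(S_p)$ for every diffusion and, when $p\ge2$, all $\Phi$ for which the constants also agree.
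\end{abstract}

\maketitle

\section{Introduction}

\subsection{Centered Sobolev inequality}
Let $\mu$ be a Borel probability measure on a Polish space $E$, not a Dirac mass, and let $(\EE,\dd(\EE))$ be a conservative symmetric Dirichlet form on $L^2(\mu)$. For an open interval $I$, write $L_I$ for the set of measurable functions taking their values in a compact subset of $I$. For $p\in[0,\infty)$, the centered Sobolev inequality $(S_p)$ reads
\begin{equation}\label{Sp}
\frac{\mu(g^p)^{2/p}-\mu(g^2)}{p-2}\le C_S(p)\,\EE[g],\qquad g\in\dd(\EE)\cap L_{(0,\infty)},
\end{equation}
where $C_S(p)\le\infty$ is the best constant. The left side is defined by continuity at $p=0$ and $p=2$. Thus $C_S(1)=C_P$ is the Poincar\'e constant and $C_S(2)=C_{LS}$ is the log-Sobolev constant. Linearization at $g=1$ gives $C_P\le C_S(p)$. We shall use the following classical estimate.

\begin{thm}[\cite{BL}; see {\cite[Theorem 3.1]{Le}}]\label{thmBL}
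For a symmetric diffusion generator satisfying the curvature-dimension condition $CD(R,d)$ with $R>0$ and $d>2$, one has $C_S(p)\le\frac{d-1}{dR}$ whenever $1\le p\le\frac{2d}{d-2}$.
\end{thm}

\subsection{Semigroup and $\Phi$-entropy}
Throughout the paper, $\Phi$ and $\Psi$ denote $C^2$ functions with strictly positive second derivative on an open interval. If $\Phi$ is defined on $I$, the $\Phi$-entropy of $f\in L_I$ is
$$
H_\Phi(f)=\mu(\Phi(f))-\Phi(\mu(f)).
$$
Let $(P_t)$ be a diffusion semigroup, not necessarily symmetric, with invariant measure $\mu$ and symmetrized form $\EE$ (see \S\ref{frame}). We denote by $C(\Phi)\le\infty$ the best constant in
\begin{equation}\label{decay}
H_\Phi(P_tf)\le e^{-2t/C(\Phi)}H_\Phi(f),\qquad t>0,\ f\in L_I,
\end{equation}
and we speak of \emph{exponential convergence in $\Phi$-entropy} when $C(\Phi)<\infty$. By truncation and Fatou's lemma, \eqref{decay} extends to all integrable $I$-valued $f$.

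For $p>0$ choose $\Phi_p$ on $(0,\infty)$ with $\Phi_p''(x)=x^{2/p-2}$, and put $\Phi_0(x)=e^x$ on $\rr$. Our starting point is the main result of Cheng and Wu.

\begin{thm}[{\cite[Theorem 2.2]{CW}}]\label{thmCW}
For every diffusion semigroup and every $p\in[0,\infty)$, $C(\Phi_p)=C_S(p)$.
\end{thm}

Its proof is a substitution which uses the special form of $\Phi_p$. For other $\Phi$, \eqref{decay} is equivalent to a $\Phi$-Sobolev inequality (Chafa\"{\i} \cite{Ch}). That inequality is known under a positive curvature bound when $1/\Phi''$ is concave \cite{BE,Ch,BG}, and for Cauchy-type measures when another negative power of $\Phi''$ is concave \cite{BGS}. Among the power functions with $1\le p\le2$, Lei, Li, Wu and Wu \cite{LLWW} recently showed that it passes from one exponent to any smaller one with the same constant.

The closest work on general $\Phi$ is that of Cattiaux and Guillin \cite{CG}. Building on \cite{BR,BCR}, they relate exponential convergence to measure-capacity and $F$-Sobolev inequalities when $\Phi$ is superlinear and $\Phi''$ is eventually nonincreasing, with constants depending on $\Phi$. They fix $\mu(f)=1$, whereas here, as in \cite{CW,Ch}, the mean is free.

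Our aim is to extend Theorem \ref{thmCW} to all $\Phi$, with no growth, monotonicity or curvature assumption.

Section 2 contains the main result, Theorem \ref{main}. It determines $C(\Phi)$ up to a numerical factor. It also places $\Phi$ on the Sobolev scale by means of an exponent $p(\Phi)$, and the passage from exponential convergence to the Sobolev inequality loses nothing in the constant. A consequence is a gap: exponential convergence in $\Phi$-entropy either is equivalent to the Poincar\'e inequality or implies the log-Sobolev inequality. With a fixed mean there is instead a whole range of intermediate behaviours \cite{CG}.

In \S3 we give a concavity condition on $\Phi$ under which $C(\Phi)\le C_S(p)$, for $1<p<\infty$. We prove that it is necessary when $p\ge2$.

In \S4 we obtain a Hardy-type criterion in dimension one. We use it to list all $\Phi$ that can replace $\Phi_p$ in Theorem \ref{thmCW}: up to constants for every $p\ge0$, and with the exact constant for $p\ge2$.

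\section{Sobolev inequalities and exponential convergence}

\subsection{Framework}\label{frame}
Let $(P_t)$ be a Markov semigroup preserving $\mu$ and strongly continuous on $L^2(\mu)$. Its generator $\LL$ has domain $\dd_q(\LL)$ in $L^q(\mu)$. We call $(P_t)$ a \emph{diffusion semigroup} if the following hold.
\begin{enumerate}
\item[\bf(A1)] $\dd_2(\LL)$ is a dense subspace of $\dd(\EE)$ for the form norm, and $\EE[f]=-\mu(f\LL f)$ on it.
\item[\bf(A2)] $\EE[f]=\mu(\Gamma[f])$, where $\Gamma[f]=\Gamma(f,f)\ge0$ for a continuous bilinear map $\Gamma:\dd(\EE)^2\to L^1(\mu)$. Moreover $\Gamma[F(f)]=F'(f)^2\Gamma[f]$ for $F\in C^1(\rr)$ with $F'$ bounded.
\item[\bf(A3)] If $f\in\dd_2(\LL)$ and $F\in C^2(\rr)$ has $F',F''$ bounded, then $F(f)\in\dd_1(\LL)$ and $\LL F(f)=F'(f)\LL f+F''(f)\Gamma[f]$.
\end{enumerate}
This is the analytic form of the setting of \cite{CW}, where the chain rules come from It\^o's formula. It covers the symmetric semigroup of any conservative local Dirichlet form with a carr\'e du champ \cite[Chapter I]{BH}.

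The capacity of a Borel set $A$ is
$$
\Capa(A)=\inf\{\EE[h]\ ;\ h\in\dd(\EE),\ 1_A\le h\le1,\ \mu(h=0)\ge1/2\}.
$$
Sets of finite capacity have measure at most $1/2$. Some of them have positive measure, as one sees by truncating a nonconstant element of $\dd(\EE)$ at a median.

\subsection{Exponential convergence in a general $\Phi$-entropy}
Let $\sigma$ be a primitive of $\sqrt{\Phi''}$. Let $\WW$ be the family of functions
$$
w(s)=\Phi''(x+s(y-x)),\quad s\in[0,1],\qquad\text{where }x,y\in I,\ x\ne y.
$$
It is stable under $w\mapsto w(1-\cdot)$ and under $w\mapsto w(\lambda\,\cdot)$ for $0<\lambda\le1$.

\begin{defn}
The \emph{profile} of $\Phi$ is
$$
\kappa_\Phi(a)=\sup_{w\in\WW}\frac{\int_0^1\min\{s,2a(1-s)\}\,w(s)\,ds}{\big(\int_0^1\sqrt{w(s)}\,ds\big)^2},\qquad 0\le a\le\tfrac12 .
$$
The \emph{critical exponent} of $\Phi$ is
$$
p(\Phi)=\inf\Big\{r>0\ ;\ \sup_{0<\theta\le1}\theta^{-2/r}\rho_\Phi(\theta)<\infty\Big\},
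\qquad
\rho_\Phi(\theta)=\sup_{w\in\WW}\frac{\int_0^\theta s\,w(s)\,ds}{\int_0^1 s\,w(s)\,ds},
$$
with $\inf\emptyset=\infty$.
\end{defn}

Both depend on $\Phi$ alone. In the original variable,
\begin{equation}\label{kappa2}
\kappa_\Phi(a)=\sup_{x\ne y}\frac{\big|\int_x^y\min\{|s-x|,2a|y-s|\}\,\Phi''(s)\,ds\big|}{(\sigma(y)-\sigma(x))^2}.
\end{equation}
On $(0,1/2]$ the function $\kappa_\Phi$ is positive and nondecreasing, and $\kappa_\Phi(a)/a$ is nonincreasing. So on this interval it is finite everywhere or infinite everywhere.

Letting $y\to x$ gives $\rho_\Phi(\theta)\ge\theta^2$, whence $p(\Phi)\ge1$. For $\Phi=\Phi_p$ with $p\ge1$, every function $s^{2-2/p}w(s)$ is nondecreasing, and it becomes constant in the limit $x\to0$. Hence $\rho_{\Phi_p}(\theta)=\theta^{2/p}$ and $p(\Phi_p)=p$.

We can now state the main result.

\begin{thm}\label{main}
Let $(P_t)$ be a diffusion semigroup, let $\Phi\in C^2(I)$ with $\Phi''>0$, and put
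$$
B(\Phi)=\sup\Big\{\frac{\kappa_\Phi(\mu(A))}{\Capa(A)}\ ;\ \mu(A)>0,\ \Capa(A)<\infty\Big\}.
$$
\begin{enumerate}[\rm(a)]
\item $B(\Phi)\le C(\Phi)\le384\,B(\Phi)$.
\item $C_S(r)\le C(\Phi)$ for every finite $r$ with $1\le r\le p(\Phi)$.
\item If $\kappa_\Phi(1/2)=\infty$, then $C(\Phi)=\infty$. Otherwise, for $r=0$ and for every finite $r>p(\Phi)$, we have $C(\Phi)\le K\,C_S(r)$ with $K<\infty$ depending only on $\Phi$ and $r$.
\end{enumerate}
\end{thm}

\begin{cor}\label{gap}
Suppose $\kappa_\Phi(1/2)<\infty$.
\begin{enumerate}[\rm(a)]
\item If $p(\Phi)<2$, there is $K_\Phi<\infty$ such that $C_P\le C(\Phi)\le K_\Phi C_P$ for every diffusion semigroup.
\item If $p(\Phi)\ge2$, then $C_{LS}\le C(\Phi)$ for every diffusion semigroup.
\end{enumerate}
\end{cor}

The proofs occupy the rest of this section. We start with two known facts. The first is \cite[Corollary 2]{Ch}; we include the argument to settle the domains.

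\begin{lem}\label{lemCh}
$C(\Phi)$ is the best constant $C$ in
\begin{equation}\label{PhiSob}
2H_\Phi(f)\le C\int\Phi''(f)\Gamma[f]\,d\mu=C\,\EE[\sigma(f)],\qquad f\in L_I\cap\dd(\EE).
\end{equation}
\end{lem}

\begin{proof}
Let $f=F(g)$, where $g\in\dd_2(\LL)$ and $F:\rr\to I$ is smooth with $F'$ compactly supported. Apply (A3) to $F$ and to $\Phi\circ F$. Since $\mu(\LL\Phi(f))=0$,
\begin{equation}\label{deriv}
\frac{d}{dt}\Big|_{t=0^+}H_\Phi(P_tf)=\mu(\Phi'(f)\LL f)=-\int\Phi''(f)\Gamma[f]\,d\mu .
\end{equation}
So \eqref{decay} gives \eqref{PhiSob} for such $f$. For general $f\in L_I\cap\dd(\EE)$, take $F$ equal to the identity near the range of $f$, and $g_j\in\dd_2(\LL)$ tending to $f$ in $\dd(\EE)$. Then $\Gamma[g_j]\to\Gamma[f]$ in $L^1$, and \eqref{PhiSob} passes from $F(g_j)$ to $f$.

Conversely, assume \eqref{PhiSob}. If $f\in L_I\cap\dd_2(\LL)$, then \eqref{deriv} applies to each $P_tf$, and Gronwall's lemma gives \eqref{decay} with constant $C$. A general $f\in L_I$ is approximated by $\vep^{-1}\int_0^\vep P_sf\,ds$.
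\end{proof}

For $\Phi=\Phi_p$, the substitution $g=f^{1/p}$ (or $g=e^{f/2}$ if $p=0$) turns \eqref{PhiSob} into \eqref{Sp}. This is Theorem \ref{thmCW}.

\begin{lem}\label{lempi}
For $f\in L_I$ put $\pi_f(s)=\min\{\mu((f-s)_+),\,\mu((s-f)_+)\}$. Then
$$
H_\Phi(f)=\int_I\Phi''(s)\,\pi_f(s)\,ds .
$$
\end{lem}

\begin{proof}
On a compact interval $J\subset I$ containing the range of $f$, $\Phi(x)$ differs from $\int_J\Phi''(s)(x-s)_+ds$ by an affine function. Moreover $\mu((f-s)_+)-(\mu(f)-s)_+=\pi_f(s)$, and $\pi_f$ vanishes outside $J$.
\end{proof}

\subsection{The two-sided estimate}
We use Maz'ya's truncation method \cite{Ma,BCLS}, applied to $\sigma(f)$. An additional difficulty is that the two tails of $f$ interact through the term $\Phi(\mu(f))$. This is dealt with by the pointwise bound \eqref{key}.

\begin{proof}[\bf Proof of Theorem \ref{main}(a)]
{\bf Step 1: lower bound.} Let $h$ be admissible for $\Capa(A)$, let $a=\mu(A)>0$, and let $x\ne y$ in $I$. Put
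$$
f=\sigma^{-1}\big(\sigma(x)+(\sigma(y)-\sigma(x))h\big).
$$
Then $f=y$ on $A$, and $f=x$ with probability at least $1/2$. Hence $2\pi_f(s)\ge\min\{|s-x|,2a|y-s|\}$ for $s$ between $x$ and $y$. Also $\EE[\sigma(f)]=(\sigma(y)-\sigma(x))^2\EE[h]$. If $C(\Phi)<\infty$, the two lemmas and \eqref{kappa2} give $\kappa_\Phi(a)\le C(\Phi)\EE[h]$. Thus $B(\Phi)\le C(\Phi)$.

\medskip
{\bf Step 2: level sets.} Assume $B(\Phi)<\infty$. Let $f\in\dd(\EE)$ take its values in a compact interval $J\subset I$, let $m$ be a median of $f$, and put $h=\sigma(f)-\sigma(m)$. For $j\in\zz$ set
$$
a_j^\pm=\mu(\pm h>2^{j-1}),\qquad h_j^\pm=\min\{(\pm h-2^{j-2})_+,\,2^{j-2}\}.
$$
The function $2^{2-j}h_j^\pm$ is admissible for the set $\{\pm h>2^{j-1}\}$. The $h_j^\pm$ are truncations of $h$ to non-overlapping intervals, so the sum of their energies is at most $\EE[h]$, as for any Dirichlet form \cite{BCLS}. Therefore
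\begin{equation}\label{levels}
\sum_{j\in\zz}4^j\big(\kappa_\Phi(a_j^+)+\kappa_\Phi(a_j^-)\big)\le16\,B(\Phi)\,\EE[h].
\end{equation}

\medskip
{\bf Step 3: a pointwise bound.} Put $a_j=\max(a_j^+,a_j^-)\le1/2$ and
$$
[x_j,y_j]=\{x\in J\ ;\ |\sigma(x)-\sigma(m)|\le2^j\}.
$$
These intervals increase with $j$, equal $J$ for large $j$, and shrink to $\{m\}$ as $j\to-\infty$. Fix $s\in I$, and write $u_j=(y_j-s)_+$ and $v_j=(s-x_j)_+$. We claim that
\begin{equation}\label{key}
\pi_f(s)\le\tfrac32\,T(s),\qquad
T(s):=\sum_{j\in\zz}\big(\min\{v_j,2a_ju_j\}+\min\{u_j,2a_jv_j\}\big).
\end{equation}

We may assume $T=T(s)<\infty$. The sequences $(u_j)$ and $(v_j)$ are nondecreasing, so one of the sets $U=\{j;\,u_j>T\}$ and $V=\{j;\,v_j>T\}$ contains the other.

Suppose $U\subset V$. For $j\in U$ we have $\min\{v_j,2a_ju_j\}\le T<v_j$, so this minimum equals $2a_ju_j$. Consequently $\sum_{j\in U}a_ju_j\le T/2$.

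Next, $m-s\le T$. Otherwise $U=\zz$, hence $V=\zz$; but $s<m$ forces $v_j=0$ for $j$ near $-\infty$. It follows that wherever $f-s>T$ we have $f>m$, so that $y_{j-1}<f\le y_j$ for some $j$, and this $j$ belongs to $U$. Since $\mu(f>y_{j-1})\le a_j$,
$$
\mu((f-s)_+)\le T+\sum_{j\in U}a_ju_j\le\tfrac32T .
$$
If $V\subset U$, the symmetric argument gives $\mu((s-f)_+)\le\frac32T$. This proves \eqref{key}.

\medskip
{\bf Step 4.} Integrate \eqref{key} against $\Phi''(s)ds$. By \eqref{kappa2}, each of the two terms of index $j$ in $T$ contributes at most
$$
\kappa_\Phi(a_j)\,(\sigma(y_j)-\sigma(x_j))^2\le4^{j+1}\kappa_\Phi(a_j).
$$
By Lemma \ref{lempi} and \eqref{levels},
$$
2H_\Phi(f)\le24\sum_{j\in\zz}4^j\kappa_\Phi(a_j)\le384\,B(\Phi)\,\EE[\sigma(f)].
$$
Lemma \ref{lemCh} completes the proof.
\end{proof}

\begin{rmk}
Part (a) can be phrased as an equivalence with a centered Sobolev inequality of Lorentz type. Let $S(\Phi)$ be the best constant in
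$$
\int_0^\infty\big[\kappa_\Phi(\mu(g-m>t))+\kappa_\Phi(\mu(m-g>t))\big]\,2t\,dt\le S(\Phi)\,\EE[g],
$$
where $g\in\dd(\EE)$ and $m$ is any median of $g$. Testing on admissible functions gives $B(\Phi)\le S(\Phi)$. The argument for \eqref{levels}, with $h=g-m$, gives $S(\Phi)\le12B(\Phi)$.
\end{rmk}

\subsection{From exponential convergence to the Sobolev inequality}
Part (b) comes from a statement about a single Markov operator, which needs neither the diffusion property nor symmetry. The idea of averaging dilates of a convex function to produce a power is borrowed from the theory of Orlicz sequence spaces \cite[\S4.a]{LT}, and $p(\Phi)$ is modelled on the indices used there.

\begin{prop}\label{propop}
Let $P$ be a Markov operator preserving $\mu$, and suppose that $H_\Phi(Pf)\le\eta H_\Phi(f)$ for all $f\in L_I$. Then, for every finite $r$ with $1\le r\le p(\Phi)$,
$$
H_{\Phi_r}(Pf)\le\eta\,H_{\Phi_r}(f),\qquad f\in L_{(0,\infty)}.
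$$
\end{prop}

\begin{proof}
Fix $f$. As $H_{\Phi_r}$ is homogeneous, we may assume $\theta\le f\le1$ for some $\theta\in(0,1)$. The function $\varphi=\eta\pi_f-\pi_{Pf}$ is continuous and vanishes outside $[\theta,1]$. Put $\nu=2-2/r\in[0,2)$. By Lemma \ref{lempi}, we must show that
\begin{equation}\label{goal}
\int_\theta^1\varphi(s)s^{-\nu}ds\ge0 .
\end{equation}
The hypothesis, applied to the functions $x+(y-x)f$, says that
\begin{equation}\label{hyp}
\int_\theta^1\varphi(s)w(s)\,ds\ge0,\qquad w\in\WW .
\end{equation}
If $r=1$, we obtain \eqref{goal} by letting $y\to x$.

Let $r>1$, so that $\nu>0$, and set $Z_w(s)=\int_0^st^{\nu-1}w(t)\,dt$. Write \eqref{hyp} for $w(\lambda\,\cdot)$ and integrate against $\lambda^{\nu-1}d\lambda$ over $(0,1)$. This gives
$$
\int_\theta^1\varphi(s)s^{-\nu}\,\frac{Z_w(s)}{Z_w(1)}\,ds\ge0,\qquad w\in\WW .
$$
Let $\delta=\sup_{w\in\WW}Z_w(\theta)/Z_w(1)\in(0,1]$. If $\delta=1$, then along some sequence the increasing functions $Z_w/Z_w(1)$ tend to $1$ uniformly on $[\theta,1]$, and \eqref{goal} follows.

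It remains to exclude $\delta<1$. In that case the stability of $\WW$ under dilations gives $Z_w(\theta\lambda)\le\delta Z_w(\lambda)$ for $0<\lambda\le1$. Hence $Z_w(\theta^j)\le\delta^jZ_w(1)$ for all integers $j\ge0$. Since $s=s^{2/r}s^{\nu-1}$,
$$
\int_0^{\theta^j}s\,w(s)\,ds\le(\delta\theta^{2/r})^jZ_w(1),\qquad
\int_\theta^1s\,w(s)\,ds\ge\theta^{2/r}(1-\delta)Z_w(1).
$$
Define $r'\in(0,r)$ by $\theta^{2/r'}=\delta\theta^{2/r}$. We have shown that $t^{-2/r'}\rho_\Phi(t)$ is bounded along $t=\theta^j$. As $\rho_\Phi$ is nondecreasing, it is bounded on $(0,1]$. Thus $p(\Phi)\le r'<r$, contrary to our assumption.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(b)]
Take $P=P_t$ and $\eta=e^{-2t/C(\Phi)}$ in Proposition \ref{propop}. We get $C(\Phi_r)\le C(\Phi)$, and $C(\Phi_r)=C_S(r)$ by Theorem \ref{thmCW}.
\end{proof}

\subsection{From the Sobolev inequality to exponential convergence}
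We need two estimates of the profile. The symbols $\lesssim$ and $\asymp$ denote comparison up to constants independent of $a\in(0,1/2]$. Put
$$
k_p(a)=\begin{cases}1,&p=0,\\ a,&0<p<2,\\ a\log(1/a),&p=2,\\ a^{2/p},&2<p<\infty.\end{cases}
$$

\begin{lem}\label{lemreg}
Let $I=(0,\infty)$. Suppose there are $K,\vep>0$ such that, for all $z>0$, the function $\omega_z(\theta)=\Phi''(\theta z)/\Phi''(z)$ satisfies $\omega_z(\theta)\le K\theta^{\vep-2}$ on $(0,1]$ and $\omega_z\ge1/K$ on $[1/2,1]$. Then
\begin{equation}\label{reg}
\kappa_\Phi(a)\asymp a\,\sup_{z>0}\int_a^1\omega_z(\theta)\,d\theta .
\end{equation}
Moreover, $\kappa_{\Phi_p}\asymp k_p$ for every $p\in[0,\infty)$.
\end{lem}

\begin{proof}
The right side of \eqref{reg} is at least $a/(2K)$. In \eqref{kappa2}, let $z=\max(x,y)$, substitute $s=\theta z$, and divide numerator and denominator by $z^2\Phi''(z)$. If $\min(x,y)\ge z/2$, then $\omega_z\asymp1$ on the interval of integration and the quotient is $\lesssim a$. Otherwise the denominator is $\gtrsim1$, and the numerator is at most $\int_0^1\min\{\theta,2a\}\omega_z(\theta)d\theta$, whichever of $x,y$ is larger. The upper bound in \eqref{reg} now follows from
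$$
\int_0^a\theta\,\omega_z(\theta)\,d\theta\lesssim a^2\omega_z(a)\lesssim a\int_a^{2a}\omega_z(\theta)\,d\theta .
$$
For the lower bound take $y=2z$ and let $x\to0$. With the same normalization, the denominator tends to $(\int_0^2\sqrt{\omega_z})^2\lesssim1$, and the limit of the numerator is at least $a\int_a^1\omega_z$.

For $\Phi_p$ with $p>0$ we have $\omega_z(\theta)=\theta^{2/p-2}$, and \eqref{reg} gives $\kappa_{\Phi_p}\asymp k_p$.

For $\Phi_0$, taking $x=0$ and $y\to-\infty$ gives $\kappa_{\Phi_0}(a)\ge1/4$. For the upper bound, translation reduces us to intervals $[-L,0]$. The numerator for $a=1/2$ is at most
$$
\int_0^Lse^{-s}ds\le\int_0^L2(e^{s/2}-1)e^{-s}ds=2(1-e^{-L/2})^2,
$$
and the denominator is $4(1-e^{-L/2})^2$. So $\kappa_{\Phi_0}\le1/2$.
\end{proof}

\begin{lem}\label{lemrho}
If $\kappa_\Phi(1/2)<\infty$ and $p(\Phi)<r<\infty$, then $\kappa_\Phi\lesssim k_r$.
\end{lem}

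\begin{proof}
It suffices to consider $a\le1/4$. Let $w\in\WW$ and $W(t)=\int_0^ts\,w(s)ds$. Since $w(\cdot/2)\in\WW$, we have $W(t)\le\rho_\Phi(2t)W(1/2)$ for $t\le1/2$. Integrating by parts,
\begin{align*}
\int_0^{1/2}\min\{s,2a\}w(s)\,ds&=4aW(\tfrac12)+2a\int_{2a}^{1/2}\frac{W(s)}{s^2}\,ds\\
&\le4aW(\tfrac12)\Big(1+\int_{4a}^1\frac{\rho_\Phi(\theta)}{\theta^2}\,d\theta\Big).
\end{align*}
The interval $[1/2,1]$ contributes at most $2a\int_{1/2}^1(1-s)w(s)ds$ to the numerator of $\kappa_\Phi(a)$. Also
$$
W(\tfrac12)+\int_{1/2}^1(1-s)w(s)\,ds\le\kappa_\Phi(\tfrac12)\Big(\int_0^1\sqrt{w}\Big)^2 .
$$
Therefore
$$
\kappa_\Phi(a)\le4a\,\kappa_\Phi(\tfrac12)\Big(1+\int_{4a}^1\frac{\rho_\Phi(\theta)}{\theta^2}\,d\theta\Big).
$$
As $r>p(\Phi)$, the function $\theta^{-2/r}\rho_\Phi(\theta)$ is bounded, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(c) and Corollary \ref{gap}]
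If $\kappa_\Phi(1/2)=\infty$, then $B(\Phi)=\infty$, and $C(\Phi)=\infty$ by (a). Otherwise Lemmas \ref{lemreg} and \ref{lemrho} give $\kappa_\Phi\le K'\kappa_{\Phi_r}$ for $r>p(\Phi)$. The same holds for $r=0$, because $\kappa_\Phi$ is bounded. Using (a) twice,
$$
C(\Phi)\le384K'B(\Phi_r)\le384K'C_S(r).
$$
This proves (c).

If $p(\Phi)<2$, choose $r\in(p(\Phi),2)$. Then $\kappa_\Phi\lesssim k_r=k_1$, and the same argument gives $C(\Phi)\le K_\Phi C_P$. The lower bounds in the corollary are the cases $r=1$ and $r=2$ of (b).
\end{proof}

\section{Exponential convergence with the Sobolev constant}

We now ask when $(S_p)$ gives exponential convergence with no loss in the constant.

\begin{thm}\label{thmU}
Let $1<p<\infty$, and consider the condition
\begin{equation}\label{U}
(\Phi'')^{-p/(2p-2)}\ \text{ is concave on } I.
\end{equation}
\begin{enumerate}[\rm(a)]
\item If \eqref{U} holds, then $C(\Phi)\le C_S(p)$ for every diffusion semigroup.
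\item If $p\ge2$ and $C(\Phi)\le C_S(p)$ for every diffusion semigroup, then \eqref{U} holds.
\end{enumerate}
\end{thm}

Conditions of this form appear in \cite{BE,Ch,BG,BGS}, together with curvature assumptions or for particular measures. We do not decide whether (b) remains true for $1<p<2$.

\begin{proof}[\bf Proof of Theorem \ref{thmU}(a)]
Assume $C_S(p)<\infty$ and fix $f\in L_I\cap\dd(\EE)$. We prove \eqref{PhiSob} with $C=C_S(p)$ by a comparison of Sturm type. Both sides of \eqref{PhiSob} are continuous under locally uniform convergence of $\Phi''$. Mollifying the concave function $\tau=(\Phi'')^{-p/(2p-2)}$ and shrinking $I$, we may therefore assume that $\Phi$ is smooth.

Put $X=\sigma^{-1}$ and $h=\sigma(f)$, and let $J\subset\sigma(I)$ be a compact interval containing the range of $h$. Let $\ell=\tau(X)^{1/p}$. Then
$$
X'=\ell^{p-1},\qquad(\Phi'\circ X)'=\ell^{1-p},\qquad\ell'=\tau'(X)/p .
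$$
In particular $\ell$ is concave. For $m,z\in J$,
\begin{align*}
D_\ell(z,m):={}&\int_m^z\!\!\int_m^t\Big(\frac{\ell(t)}{\ell(s)}\Big)^{p-1}ds\,dt\\
={}&\Phi(X(z))-\Phi(X(m))-\Phi'(X(m))\,(X(z)-X(m)).
\end{align*}
By convexity of $\Phi$, $H_\Phi(f)\le\mu(D_\ell(h,m))$ for every $m\in J$.

Let $\ell_m(z)=1+\lambda_m(z-m)$, where $\lambda_m=\ell'(m)/\ell(m)$. By concavity, $\ell_m\ge\ell/\ell(m)>0$ on $J$. The function $\ell'\ell_m-\ell\ell_m'$ vanishes at $m$ and has derivative $\ell''\ell_m\le0$. So $\ell/\ell_m$ is nondecreasing to the left of $m$ and nonincreasing to the right. This means that $\ell(t)/\ell(s)\le\ell_m(t)/\ell_m(s)$ whenever $s$ lies between $m$ and $t$. Hence
\begin{equation}\label{tangent}
H_\Phi(f)\le\mu(D_{\ell_m}(h,m)),\qquad m\in J,
\end{equation}
where $D_{\ell_m}$ is the same double integral with $\ell_m$ in place of $\ell$.

The function $m\mapsto\mu\big(\int_m^h\ell_m(t)^{p-1}dt\big)$ is continuous on $J$, nonnegative at the left end and nonpositive at the right end. Choose a zero $m$ of it, and write $\lambda=\lambda_m$.

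If $\lambda=0$, then $m=\mu(h)$, and \eqref{tangent} gives $2H_\Phi(f)\le\Var_\mu(h)\le C_S(p)\EE[h]$.

If $\lambda\ne0$, put $g=\ell_m(h)\in L_{(0,\infty)}$. The choice of $m$ says that $\mu(g^p)=1$. Direct integration gives
$$
2\lambda^2D_{\ell_m}(h,m)=\frac{g^2-1-\frac2p(g^p-1)}{2-p},
$$
to be read as $g^2\log g-\frac12(g^2-1)$ when $p=2$. Since $\mu(g^p)=1$, the mean of this expression is the left side of \eqref{Sp}. Thus
$$
2H_\Phi(f)\le\lambda^{-2}C_S(p)\,\EE[g]=C_S(p)\,\EE[h].\qedhere
$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmU}(b)]
For real $d>2$, consider on $(-1,1)$ the ultraspherical generator
$$
\LL=\tfrac1d(1-z^2)\partial_z^2-z\partial_z,\qquad \mu(dz)=c_d(1-z^2)^{d/2-1}dz .
$$
It satisfies $CD(\frac{d-1}d,d)$ \cite{BGL}. By Theorem \ref{thmBL}, $C_S(p)\le1$ if $p\le2d/(d-2)$. We show that $C(\Phi)\le1$ for this generator forces $(\Phi'')^{-d/(d+2)}$ to be concave. The theorem follows by taking $d=2p/(p-2)$ when $p>2$, and by letting $d\to\infty$ when $p=2$.

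Inequality \eqref{PhiSob} is linear in $\Phi$ and is preserved by translation of $\Phi$. It therefore passes to the mollifications of $\Phi$, on slightly smaller intervals. Concavity is preserved under pointwise limits, so we may assume that $\Phi$ is smooth. Fix $x\in I$, normalize $\Phi''(x)=1$, and put $\alpha=\Phi'''(x)$ and $\beta=\Phi''''(x)$.

Let $\phi(z)=\sqrt{d+1}\,z$ and $\psi=\phi^2-1$. Then $\LL\phi=-\phi$, the odd moments of $\phi$ vanish, and
$$
\mu(\phi^2)=1,\qquad M:=\mu(\phi^4)=\frac{3(d+1)}{d+3},\qquad\EE[\psi]=\tfrac43\EE(\phi,\phi^3)=\tfrac43M .
$$
Take $f=x+u$ with $u=\vep\phi+\vep^2t\psi$, so that $\mu(u)=0$. Up to errors $O(\vep^5)$,
\begin{align*}
2H_\Phi(f)&=\mu\big(u^2+\tfrac\alpha3u^3+\tfrac\beta{12}u^4\big)\\
&=\vep^2+\vep^4\big[(M-1)t^2+\alpha(M-1)t+\tfrac\beta{12}M\big],\\
\int\Phi''(f)\Gamma[f]\,d\mu&=\EE\big(u,\,u+\tfrac\alpha2u^2+\tfrac\beta6u^3\big)\\
&=\vep^2+\vep^4\big[\tfrac43Mt^2+\alpha(\tfrac53M-1)t+\tfrac\beta6M\big].
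\end{align*}
So $C(\Phi)\le1$ implies
$$
\tfrac{M+3}3\,t^2+\tfrac23\alpha Mt+\tfrac\beta{12}M\ge0,\qquad t\in\rr .
$$
The choice $t=-\alpha M/(M+3)$ gives
$$
\beta\ge\frac{4M}{M+3}\,\alpha^2=\Big(1+\frac d{d+2}\Big)\alpha^2 .
$$
This says that the second derivative of $(\Phi'')^{-d/(d+2)}$ is nonpositive at $x$.
\end{proof}

\section{Exponential convergence in dimension one and optimality}

\subsection{A Hardy-type criterion}
Let $E$ be an open interval. Let $\mu$ have a positive continuous density and median $m$, and let $n$ be positive and continuous on $E$. Consider the form $\EE[h]=\int_Eh'^2n\,dx$, defined on all locally absolutely continuous $h\in L^2(\mu)$ of finite energy. Its symmetric semigroup is a diffusion semigroup.

For logarithmic and power entropies, criteria of the following kind are due to Bobkov and G\"otze \cite{BoG}, Barthe and Roberto \cite{BR}, and Cheng and Wu \cite[Theorem 4.1]{CW}. We make no attempt to match their numerical constants.

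\begin{thm}\label{thm1d}
In this setting, for every $\Phi$ we have $b(\Phi)\le C(\Phi)\le1536\,b(\Phi)$, where $b(\Phi)=\max(b_-,b_+)$ and
\begin{align*}
b_+&=\sup_{x\in E,\ x>m}\kappa_\Phi\big(\mu([x,\infty))\big)\int_m^x\frac{dt}{n(t)},\\
b_-&=\sup_{x\in E,\ x<m}\kappa_\Phi\big(\mu((-\infty,x])\big)\int_x^m\frac{dt}{n(t)}.
\end{align*}
\end{thm}

\begin{proof}
By Theorem \ref{main}(a), it is enough to show $b(\Phi)\le B(\Phi)\le4b(\Phi)$.

For $x>m$, take $h=0$ to the left of $m$, $h=1$ to the right of $x$, and $h'$ proportional to $1/n$ in between. Its energy is $(\int_m^xdt/n)^{-1}$. So $b_+\le B(\Phi)$, and likewise $b_-\le B(\Phi)$.

Now assume $b(\Phi)<\infty$. Let $h$ be admissible for a set of measure $a>0$, and let $0<a'<a/2$. Choose $x_-<m<x_+$ cutting off two tails of mass $a'$ each. Since $2a'<a\le1/2$, the function $h$ takes both values $0$ and $1$ in $[x_-,x_+]$. By the Cauchy--Schwarz inequality,
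$$
1\le\EE[h]\int_{x_-}^{x_+}\frac{dt}{n(t)}\le\frac{2b(\Phi)\,\EE[h]}{\kappa_\Phi(a')}\le\frac{2a}{a'}\cdot\frac{b(\Phi)\,\EE[h]}{\kappa_\Phi(a)} .
$$
It remains to let $a'\to a/2$.
\end{proof}

\subsection{The entropies equivalent to a Sobolev inequality}
One-dimensional examples suffice to show that the profile decides every implication between two entropies.

\begin{prop}\label{propcomp}
Suppose $\kappa_\Psi(1/2)<\infty$. The implication $C(\Psi)<\infty\Rightarrow C(\Phi)<\infty$ holds for every diffusion semigroup if and only if $\kappa_\Phi\lesssim\kappa_\Psi$.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{main}(a). Suppose that $\kappa_\Phi/\kappa_\Psi$ is unbounded. This ratio is either identically infinite or bounded on each $[\vep,1/2]$. So there are $a_j\downarrow0$ in $(0,1/2]$ with $\kappa_\Phi(a_j)\ge4^j\kappa_\Psi(a_j)$. Let $\chi_j$ be a smooth probability density supported in $(a_j/2,a_j)$. On $E=(0,1)$ with Lebesgue measure, define $n$ by the locally finite sum
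$$
\frac1n=1+\sum_{j\ge1}\frac{2^{-j}}{\kappa_\Psi(a_j)}\,\chi_j .
$$
Only the indices with $a_j>x$ contribute to $\int_x^{1/2}dt/n$, and for them $\kappa_\Psi(x)\le\kappa_\Psi(a_j)$. Hence $b(\Psi)\le\kappa_\Psi(1/2)+1$. On the other hand,
$$
b(\Phi)\ge2^{-j}\,\frac{\kappa_\Phi(a_j/2)}{\kappa_\Psi(a_j)}\ge2^{j-1}\qquad\text{for all }j.
$$
By Theorem \ref{thm1d}, $C(\Psi)<\infty=C(\Phi)$.
\end{proof}

We can now say which functions may replace $\Phi_p$ in Theorem \ref{thmCW}.

\begin{thm}\label{class}
Let $\Phi\in C^2(I)$ with $\Phi''>0$.
\begin{enumerate}[\rm(a)]
\item Let $0\le p<\infty$. Exponential convergence in $\Phi$-entropy is equivalent to $(S_p)$ for every diffusion semigroup if and only if $\kappa_\Phi\asymp k_p$.
\item It is equivalent to the Poincar\'e inequality for every diffusion semigroup if and only if, for some $K<\infty$ and all compact intervals $J\subset I$,
\begin{equation}\label{RH}
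\frac1{|J|}\int_J\Phi''\le K\Big(\frac1{|J|}\int_J\sqrt{\Phi''}\Big)^2 .
\end{equation}
\item Let $2\le p<\infty$ and $\kappa_\Phi(1/2)<\infty$. Exponential convergence in $\Phi$-entropy implies $(S_p)$ for every diffusion semigroup if and only if $p(\Phi)\ge p$. In that case it does so with the same constant.
\item Let $2\le p<\infty$. The identity $C(\Phi)=C_S(p)$ holds for every diffusion semigroup if and only if $p(\Phi)\ge p$ and $(\Phi'')^{-p/(2p-2)}$ is concave.
\end{enumerate}
\end{thm}

The reverse H\"older inequality \eqref{RH} is one of the usual ways of saying that $\Phi''$ is a Muckenhoupt $A_\infty$ weight.

\begin{proof}
(a) Apply Proposition \ref{propcomp} in both directions and use Lemma \ref{lemreg}.

(b) As $\kappa_\Phi(a)/a$ is nonincreasing, $\kappa_\Phi\asymp k_1$ if and only if this quotient is bounded. By monotone convergence,
$$
\sup_{a}\frac{\kappa_\Phi(a)}a=\sup_{w\in\WW}\frac{2\int_0^1(1-s)w(s)\,ds}{(\int_0^1\sqrt w)^2}.
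$$
Since $\WW$ is stable under reflection, the right side is finite exactly when \eqref{RH} holds.

(c) If $p(\Phi)\ge p$, use Theorem \ref{main}(b). If not, choose $r\in(p(\Phi),p)$. Lemma \ref{lemrho} gives $\kappa_\Phi\lesssim k_r$, and $k_p/k_r$ is unbounded because $p\ge2$. Proposition \ref{propcomp} then provides a diffusion with $C(\Phi)<\infty=C_S(p)$.

(d) Sufficiency follows from Theorems \ref{main}(b) and \ref{thmU}(a). Conversely, assume the identity. Concavity is given by Theorem \ref{thmU}(b). Some diffusion satisfies $(S_p)$, so $\kappa_\Phi(1/2)<\infty$ by Theorem \ref{main}(c). Part (c) above then gives $p(\Phi)\ge p$.
\end{proof}

\begin{example}
(1) Let $\Phi''(x)=(x(1-x))^{2/p-2}$ on $(0,1)$, with $1<p<\infty$. Condition \eqref{U} holds. Letting $x\to0$ and then $y\to0$ gives $\rho_\Phi(\theta)\ge\theta^{2/p}$, so $p(\Phi)\ge p$. By Theorems \ref{main}(b) and \ref{thmU}(a), $C(\Phi)=C_S(p)$. For instance, the entropy of $-\sqrt{x(1-x)}$ converges at exactly the rate $2/C_S(4)$.

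(2) Let $\Phi''(x)=x^{2/p-2}\log^\alpha(e+x)$ on $(0,\infty)$, with $p>2$. For $0<\theta\le1$,
$$
1\le\frac{\log(e+z)}{\log(e+\theta z)}\le1+\log\frac1\theta ,
$$
so Lemma \ref{lemreg} applies. If $\alpha\ge0$, then $\kappa_\Phi(a)\asymp a^{2/p}$, the lower bound coming from $z\to0$. Exponential convergence is then equivalent to $(S_p)$. If $\alpha<0$, then $\kappa_\Phi(a)\asymp a^{2/p}\log^{|\alpha|}(1/a)$, the lower bound coming from $z=1/a$. In this case $p(\Phi)=p$ by Proposition \ref{propcomp} and Theorem \ref{class}(c), but $(S_p)$ does not imply exponential convergence. So Theorem \ref{main}(c) cannot in general be extended to $r=p(\Phi)$.

(3) For $\Phi(x)=\sqrt{1+x^2}$ on $\rr$, the function $\sigma$ is bounded, while the numerator in \eqref{kappa2} is unbounded along $y=-x\to\infty$. No diffusion semigroup satisfies \eqref{decay} with a finite constant.
\end{example}

\begin{thebibliography}{99}

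\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, Sobolev inequalities in disguise, \emph{Indiana Univ. Math. J.} 44 (1995).

\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives, \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, Springer, 1985.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BGS} D. Bakry, I. Gentil and G. Scheffer, Sharp Beckner-type inequalities for Cauchy and spherical distributions, arXiv:1804.03374.

\bibitem{BL} D. Bakry and M. Ledoux, Sobolev inequalities and Myers's diameter theorem for an abstract Markov generator, \emph{Duke Math. J.} 85 (1996).

\bibitem{BCR} F. Barthe, P. Cattiaux and C. Roberto, Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry, \emph{Rev. Mat. Iberoam.} 22 (2006).

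\bibitem{BR} F. Barthe and C. Roberto, Sobolev inequalities for probability measures on the real line, \emph{Studia Math.} 159 (2003).

\bibitem{BoG} S. G. Bobkov and F. G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163 (1999).

\bibitem{BG} F. Bolley and I. Gentil, Phi-entropy inequalities for diffusion semigroups, \emph{J. Math. Pures Appl.} 93 (2010).

\bibitem{BH} N. Bouleau and F. Hirsch, \emph{Dirichlet Forms and Analysis on Wiener Space}, de Gruyter, 1991.

\bibitem{CG} P. Cattiaux and A. Guillin, Trends to equilibrium in total variation distance, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009).

\bibitem{Ch} D. Chafa\"{\i}, Entropies, convexity, and functional inequalities, \emph{J. Math. Kyoto Univ.} 44 (2004); numbering as in arXiv:math/0211103.

\bibitem{CW} L. Cheng and L. Wu, Centered Sobolev inequality and exponential convergence in $\Phi$-entropy, arXiv:1703.00491.

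\bibitem{Le} M. Ledoux, The geometry of Markov diffusion generators, \emph{Ann. Fac. Sci. Toulouse Math.} (6) 9 (2000), 305--366.

\bibitem{LLWW} Q. Lei, C. Li, B. Wu and J. Wu, Monotonicity of Beckner inequalities, arXiv:2609.21568.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, 1977.

\bibitem{Ma} V. G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.

\end{thebibliography}

\end{document}
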